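\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Entry of the H-Infinity Optimal\\
Decentralized Matching Model\\
Can Be Any Stable Transfer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that there is a real square matrix $A$ with the following
property. For every stable transfer function $f$ of H-Infinity norm
at most one, there is a real diagonal matrix $B$ such that
$\|A+wB+w^2Q\|_\infty$ has a unique minimizer among diagonal stable
transfer matrices $Q$, and the first entry of this minimizer is $f$.
Thus, in a well-posed problem of fixed size and order, the optimal
decentralized matching model can be discontinuous at every frequency.
The size of $A$ is large, and $f$ is encoded in the digits of $B$.
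We also give an explicit 3-by-3 problem with real polynomial data
which has no continuous optimal diagonal model.
\end{abstract}

\subsection*{Notation and terminology}
The open unit disc and the unit circle are $\mathbb D$ and
$\mathbb T$, and $j=\sqrt{-1}$. For a matrix $M$, we write $M'$ for
its conjugate transpose and $\|M\|$ for its largest singular number.
Inequalities between Hermitian matrices refer to the semidefinite
order, and $e_1,e_2,\dots$ are the coordinate vectors. The distance
from $t\in\mathbb R$ to the nearest integer is $\langle t\rangle$.

Let $\mathcal H^\infty$ be the set of all bounded analytic functions
on $\mathbb D$. They are identified with their boundary values,
defined almost everywhere (a.e.); the letter $w$ is used for points of
$\mathbb D$, and $z$ for points of $\mathbb T$. A {\sl stable transfer
function} is an element of $\mathcal H^\infty$ which is {\sl real
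symmetric}, i.e.\ has real Taylor coefficients. These functions form
the set $\mathbf H^\infty$. Those which extend continuously to
$\mathbb T$ form $\mathbf A$, and the rational elements of $\mathbf A$
form $\mathbf{RA}$. Subscripts indicate matrices over these sets,
$\|G\|_\infty=\sup_{\mathbb D}\|G(w)\|$, and $\mathcal D$ is the class
of diagonal matrices.

A function $\mu$ on $\mathbb T$ is {\sl even} if $\mu(\bar z)=\mu(z)$.
When $\mu>0$ is measurable and $\log\mu$ is bounded, the {\sl outer
function}
\[
O[\mu](w)=\exp\left\{\frac1{4\pi}\int_{-\pi}^{\pi}
\frac{e^{jt}+w}{e^{jt}-w}\log\mu(e^{jt})\,dt\right\}
\]
is the only invertible element of $\mathcal H^\infty$ which is
positive at $0$ and has squared modulus $\mu$ a.e.\ \cite{Garnett}.
It is real symmetric if $\mu$ is even. The maximum principle, applied
to $y/O[\mu]$, shows that
\begin{equation}\label{outer}
y\in\mathcal H^\infty,\quad |y|^2\le\mu\ \text{ a.e.},\quad
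y(0)=O[\mu](0)\qquad\Longrightarrow\qquad y=O[\mu].
\end{equation}

\section{Introduction}
The {\sl H-Infinity model matching problem} asks to minimize
$\|L_0+L_1QL_2\|_\infty$ over stable transfer matrices $Q$, where
$L_0,L_1,L_2$ are given matrices over $\mathbf{RA}$. It is
{\sl well-posed} if
\begin{equation}\label{wp}
L_1(z)'L_1(z)>0,\quad L_2(z)L_2(z)'>0\qquad\forall~z\in\mathbb T.
\end{equation}
With no further constraints on $Q$, a well-posed problem has a
rational minimizer, of order bounded in terms of the order of the
data (see, for example, \cite{Glover}).

Decentralized feedback design under a quadratically invariant
information constraint \cite{Lall} leads to the same problem with
prescribed zero entries in $Q$. For nested structures, Scherer
\cite{Scherer} gave a state space solution of the synthesis problem.
For diagonal structures, finite order is not enough. Stoustrup and
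Niemann \cite{Stoustrup} exhibited decentralized feedback problems
with no optimal controller, in which near-optimal controllers have
unbounded order. Within the class (\ref{wp}), where an optimum does
exist, Megretski \cite{Megretski} answered a question of S.~Lall by
showing that it need not be rational. After a permutation of rows, his
example is
\begin{equation}\label{form}
\|A+wB+w^2Q\|_\infty\to\min_{Q\in\mathbf H^\infty_{m\times m}\cap\mathcal D},
\end{equation}
with $m=2$, $A=e_1e_2'+e_2e_1'$ and $B=0.5I_2$. Its unique solution,
obtained by the conformal mapping method of Tannenbaum
\cite{Tannenbaum}, is an algebraic function with two branch points on
$\mathbb T$. This solution, like those of the more general family in
\cite{Megretski}, is continuous on $\mathbb T$, and so is a uniform
limit of rational models.

One is then led to ask what regularity the optimal $Q$ retains when
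rationality is lost. We show that, as far as an individual entry is
concerned, it retains none. For a suitable $m$ and a single matrix
$A$, every $f\in\mathbf H^\infty$ with $\|f\|_\infty\le1$ is the first
entry of the unique solution of (\ref{form}) for some real diagonal
$B$. This describes completely the functions which can occur as entries
of unique optimal diagonal models. We also show that continuity
already fails for 3-by-3 matrices. We know of no earlier example of a
well-posed diagonal model matching problem with rational data and no
continuous optimum.

Several ingredients of the proofs have precedents. Averaging over a
symmetry group extends the argument which \cite{Megretski} uses for
two entries. Encoding a matrix inequality in a larger contraction is
in the spirit of Parrott \cite{Parrott}. The use of a frequency with
specially chosen digits to obtain prescribed behavior from a fixed
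formula goes back to Vijayaraghavan \cite{Vij} and Boshernitzan
\cite{Bosh}. Lemma~\ref{lemB} is a tangential variant of the
Hamburger--Nevanlinna theorem on moments \cite{Akhiezer}, and is
related to the boundary rigidity theorems of Burns and Krantz
\cite{BK} and Bolotnikov \cite{Bolotnikov}.

\section{Main Results}
All problems below have $L_2=I$ and satisfy (\ref{wp}). To describe
the first one, put
\[
r(w)=\frac{4-3w}5,\qquad s(w)=\frac{1+w^2}{10},\qquad
U=\frac1{\sqrt2}\begin{bmatrix}1&1&0\\1&-1&0\\0&0&\sqrt2\end{bmatrix}.
\]
With $c=\re z$, define even functions $X,Y$ on $\mathbb T$ by
\[
(X,Y)=\begin{cases}
\left(1-2c^2/25,\ \ 1/2\right),& c>0,\\[2pt]
\left(|r(z)|^{-2},\ \ 1-|c|\,|r(z)|^2/24\right),& c<0.
\end{cases}
\]
Let $p_1$ and $p_2$ be the Taylor polynomials of degree two, at $w=0$,
of $g_*=O[X]$ and $q_*=O[Y]$, respectively.

\begin{thm}\label{thm1}
For
\[
L_0=\begin{bmatrix}rp_1&0&0\\0&p_1&s\\0&0&p_2\end{bmatrix}U,\qquad
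L_1=w^3\diag(r,1,1)\,U,
\]
we have
\[
\inf_{Q\in\mathbf{RA}_{3\times3}\cap\mathcal D}\|L_0+L_1Q\|_\infty=
\min_{Q\in\mathbf H^\infty_{3\times3}\cap\mathcal D}\|L_0+L_1Q\|_\infty=1.
\]
The only minimizer is $Q_*=w^{-3}\diag(g_*-p_1,\,g_*-p_1,\,q_*-p_2)$.
It is not continuous on $\mathbb T$, and $\|Q-Q_*\|_\infty>1/7$ for
every $Q\in\mathbf A_{3\times3}$.
\end{thm}

In particular, the impulse response of $Q_*$ is not absolutely
summable. The next statement, which is our main result, shows that in
higher dimension the discontinuity can be replaced by any behavior at
all.

\begin{thm}\label{thm2}
There exist a positive integer $m$, a real $m$-by-$m$ matrix $A$, and
a number $\gamma>\|A\|$ with the following property. For every
$f\in\mathbf H^\infty$ with $\|f\|_\infty\le1$ there is a real
diagonal matrix $B$ such that
\[
\inf_{Q\in\mathbf{RA}_{m\times m}\cap\mathcal D}\|A+wB+w^2Q\|_\infty=
\min_{Q\in\mathbf H^\infty_{m\times m}\cap\mathcal D}\|A+wB+w^2Q\|_\infty=\gamma,
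\]
the minimum is attained at exactly one $Q_*$, and $[Q_*]_{1,1}=f$.
\end{thm}

Scaling $A$, $B$ and $\gamma$ removes the restriction
$\|f\|_\infty\le1$ without changing $m$. One can take for $f$ the
function $\exp\{(w-1)/(w+1)\}$, which is a pure delay in continuous
time. One can also take a real symmetric Blaschke product whose zeros
accumulate at every point of $\mathbb T$; then $Q_*$ does not extend
continuously to any point of $\mathbb T$. The first order term in
(\ref{form}) cannot be dropped, since $Q=0$ always minimizes
$\|A+wQ\|_\infty$.

The integer $m$ produced by the proof is large, and we do not estimate
it. It is essential that the entries of $B$ range over the real
numbers, as problems with coefficients in $\mathbb Q$ form a countable
set. We do not decide whether a continuous optimum always exists when
$Q$ is 2-by-2.

The proof of Theorem~\ref{thm2} runs as follows. Functions which are
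already determined by a system of matrix inequalities on $\mathbb T$
can serve as coefficients in further inequalities (Lemma~\ref{lemA}).
An analytic function bounded by one, and of modulus one on an arc, is
identified by accurate information on a very sparse sequence of short
intervals (Lemma~\ref{lemB}), and this information fits into two real
numbers (Lemma~\ref{lemC}). The function $(2+wf)/3$ is a product of
two such functions. Finally, the resulting system is converted to the
form (\ref{form}) (Lemma~\ref{lemD}).

\section{Appendix}
We begin with two elementary facts used in both proofs, and then prove
Theorem~\ref{thm1}, four lemmas, and Theorem~\ref{thm2}.

\subsection{Preliminaries}\label{prelim}
For $\kappa\ne0$ and $\gamma>0$, computing $\det(\gamma^2I-T'T)$ shows
that $T=\left[\begin{smallmatrix}g&\kappa\\0&q\end{smallmatrix}\right]$
satisfies $\|T\|\le\gamma$ if and only if
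\begin{equation}\label{tri}
|g|<\gamma,\quad |q|<\gamma,\quad
(\gamma^2-|g|^2)(\gamma^2-|q|^2)\ge\gamma^2|\kappa|^2 .
\end{equation}
If the last inequality is an equality, then $\|T\|=\gamma$, and there
are unit vectors $u,v$ with $Tv=\gamma u$, $T'u=\gamma v$. Since
$|q|,|g|<\gamma$, they satisfy $u_1\ne0$ and $v_2\ne0$.

Next, rational diagonal models give the same infimum as all stable
diagonal models. Indeed, as $\rho\uparrow1$, the difference between
$L_0(w)+L_1(w)Q(\rho w)$ and $(L_0+L_1Q)(\rho w)$ tends to zero
uniformly, and each $Q(\rho w)$ is a uniform limit of its Taylor
polynomials. So in both theorems only the minimum needs attention.

\subsection{Proof of Theorem~\ref{thm1}}
On $\mathbb T$ we have $|r|^2=1-24c/25$ and $|s|^2=c^2/25$. It follows
that $1/2\le X,Y\le1$ and
\begin{equation}\label{XY}
(1-X)(1-Y)=|s|^2,\qquad |r|^2X\le1 .
\end{equation}
For $Q=\diag(S_1,S_2,S_3)$,
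\[
(L_0+L_1Q)U=\begin{bmatrix}rg&rd&0\\d&g&s\\0&0&q\end{bmatrix},
\]
where $g=p_1+w^3(S_1+S_2)/2$, $d=w^3(S_1-S_2)/2$ and $q=p_2+w^3S_3$.
By (\ref{tri}) and (\ref{XY}), the cost of $Q_*$ is $1$. Let $Q$ be
any model with cost at most $1$.

\paragraph{Step 1.}
The function $\Phi(g,q)=-\log(1-|g|^2)-\log(1-|q|^2)$ is strictly
convex on $\mathbb D^2$. By (\ref{tri}) and (\ref{XY}),
$\Phi(g,q)\le\Phi(g_*,q_*)$ a.e. Hence $\xi=\re(g/g_*-1)$ and
$\eta=\re(q/q_*-1)$ satisfy
\[
\frac X{1-X}\,\xi+\frac Y{1-Y}\,\eta\le0\quad\text{a.e.},
\]
with equality only where $(g,q)=(g_*,q_*)$. Multiply this by
$\beta(1-Y)/Y$, where $\beta=2c^2/25=2(1-X)(1-Y)$. The coefficient of
$\eta$ becomes $\beta$, and that of $\xi$ becomes $2X(1-Y)^2/Y$. For
$c>0$ the latter equals $1-\beta$. For $c<0$ it is at most
$1/66<1-\beta$, because $1-Y\le1/12$; there we also have $\xi\le0$,
because $|rg|\le1=|rg_*|$. In both cases
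\[
(1-\beta)\xi+\beta\eta\le0,
\]
with equality only where $(g,q)=(g_*,q_*)$.

\paragraph{Step 2.}
The left side has zero mean on $\mathbb T$, since $\beta$ is a
trigonometric polynomial of degree two, while $g/g_*-1$ and $q/q_*-1$
belong to $w^3\mathcal H^\infty$. Therefore $g=g_*$ and $q=q_*$. The
lower right 2-by-2 block now has norm $1$ a.e., and a corresponding
left singular vector $u$ has $u_1\ne0$. Multiplying the whole matrix
on the left by $[0\ \ u']$ gives $|u_1d|^2+1\le1$. Thus $d=0$ and
$Q=Q_*$.

\paragraph{Step 3.}
The one-sided limits of $|q_*|=\sqrt Y$ at $z=j$ are $1/\sqrt2$ and
$1$. Hence the distance from $q_*$, and so from $[Q_*]_{3,3}$, to any
continuous function is at least $(1-1/\sqrt2)/2>1/7$.

\subsection{Rigid tuples and signals}
In this subsection and in Subsections \ref{enc}--\ref{last}, all
functions and numbers may depend on a parameter
$f\in\mathbf H^\infty$, $\|f\|_\infty\le1$, in an arbitrary way. An
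object which does not depend on $f$ is called {\sl fixed}, and
{\sl bounded} means bounded by a fixed constant. The numbers of
variables and the sizes of all matrices are fixed. Relations on
$\mathbb T$ are understood a.e.

A {\sl pencil} in the complex variables $g=(g_1,\dots,g_n)$ is a fixed
matrix function
\[
M(g)=H+\sum_{l}\left(g_{i_l}e_{p_l}e_{q_l}'+\bar g_{i_l}e_{q_l}e_{p_l}'\right),
\]
where $H$ is complex Hermitian and the indices $p_1,q_1,p_2,q_2,\dots$
are all distinct. These indices are called {\sl paired}. A variable
may occur several times, but each row contains at most one occurrence
of a variable. This restriction will allow us to obtain a well-posed
problem.

A tuple $a=(a_1,\dots,a_n)$ with $a_i\in\mathbf H^\infty$ and
$a_i(0)\ne0$ is {\sl rigid} if there is a pencil $M$ such that, for
every $f$, the system
\begin{equation}\label{rigid}
y\in(\mathcal H^\infty)^n,\qquad y(0)=a(0),\qquad M(zy(z))\ge0
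\end{equation}
has the unique solution $y=a$. A member of a rigid tuple is called
{\sl realizable}. Direct sums of pencils show that concatenations of
rigid tuples are rigid. Rigid tuples are bounded, because every
variable must occur in $M$ and is then bounded by a principal 2-by-2
minor. The constant $1$ is realizable, with the pencil $N_1$, where
\[
N_C(g)=\begin{bmatrix}C&g\\ \bar g&C\end{bmatrix}.
\]

A {\sl signal} is a bounded real function on $\mathbb T$ of the form
\begin{equation}\label{signal}
\sigma(z)=h-v'N(za(z))^{-1}v,
\end{equation}
where $h\in\mathbb R$ and the complex vector $v$ are fixed, $a$ is
rigid, and $N$ is a pencil with $N(za(z))>0$. Let $\mathcal S$ be the
set of functions whose real and imaginary parts are signals.

\begin{lem}\label{lemA}
The set $\mathcal S$ has the following properties.
\begin{itemize}
\item[(a)] It contains the fixed constants and is closed under sums,
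products and complex conjugation. If $c,d\in\mathcal S$, $d\ne0$ a.e.,
and $c/d$ is bounded, then $c/d\in\mathcal S$.
\item[(b)] It contains all realizable functions, the function $z$, and
all bounded real constants, fixed or not.
\item[(c)] Let $b\in\mathbf H^\infty$, $b(0)\ne0$. Suppose that $b$ is
the only $y\in\mathcal H^\infty$ satisfying $y(0)=b(0)$ and finitely
many inequalities $|y-c_k|^2\le r_k$, where $c_k\in\mathcal S$ and
$r_k$ are signals. Then $b$ is realizable.
\item[(d)] If $\mu$ is an even signal with a fixed positive lower
bound, then $O[\mu]\in\mathcal S$. The indicator functions of
$\{\re z>1/2\}$ and $\{\im z<0\}$ belong to $\mathcal S$.
\end{itemize}
\end{lem}

\paragraph{Step 1: substitution.}
Let $K(\xi)$ be a pencil, and let $W=\sum_k\sigma_kx_kx_k'$, where
$x_k$ are fixed vectors and $\sigma_k$ are signals. Represent the
$\sigma_k$ as in (\ref{signal}), with data $h_k,v_k,N^{(k)}$ and a
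common rigid tuple $a$. Then
\[
\hat K(\xi,g)=\begin{bmatrix}
K(\xi)+\sum_kh_kx_kx_k'&x_1v_1'&x_2v_2'&\cdots\\
v_1x_1'&N^{(1)}(g)&0&\\
v_2x_2'&0&N^{(2)}(g)&\\
\vdots&&&\ddots\end{bmatrix}
\]
is a pencil. At $g=za(z)$, the Schur complement of its positive
definite block $\bigoplus N^{(k)}$ is $K(\xi)+W(z)$. Consequently, if
$b\in\mathbf H^\infty$ has $b(0)\ne0$ and is the only solution
$y\in\mathcal H^\infty$ of
\[
y(0)=b(0),\qquad K(zy(z))+W(z)\ge0,
\]
then $(b,a)$ is rigid. Its pencil is the direct sum of $\hat K$ and
the pencil determining $a$.

\paragraph{Step 2: linear operations.}
Signals include the fixed real constants, and are closed under sums
and multiplication by fixed positive numbers. We show that they are
closed under negation. First let $\sigma$ be even. Choose a fixed $C$
with $C+\sigma\ge2$, and put $b=O[1-(C+\sigma)^{-1}]$. The inequality
\[
\begin{bmatrix}C+\sigma&1&0\\1&1&zy\\0&\overline{zy}&1\end{bmatrix}\ge0
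\]
is equivalent to $|y|\le|b|$. By (\ref{outer}) and Step 1, $b$ is
realizable. Hence
\[
-\sigma=C-\frac1{1-|b|^2}=C-e_1'N_1(zb)^{-1}e_1
\]
is a signal. For a general signal $\sigma$, the function
$\check\sigma(z)=\sigma(\bar z)$ is also a signal: since $a$ is real
symmetric, it is obtained by conjugating $v$ and the constant term of
$N$ in (\ref{signal}). As $\sigma+\check\sigma$ is even,
$-\sigma=\check\sigma-(\sigma+\check\sigma)$ is a signal.

Thus signals form a real vector space. Since the matrices $xx'$ span
the Hermitian matrices over $\mathbb R$, every Hermitian matrix with
entries in $\mathcal S$ can serve as $W$ in Step 1. Part (c) follows
by taking the direct sum of the inequalities
\[
\begin{bmatrix}r_k&zy-zc_k\\ \overline{zy-zc_k}&1\end{bmatrix}\ge0,
\]
once we know that $zc_k\in\mathcal S$. This is proved in the next two
steps, which do not use (c).

\paragraph{Step 3: products and quotients.}
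Let $c,d$ be signals with $d>0$ and $c^2/d$ bounded. Apply Step 1 to
$K=0$ and $W=\left[\begin{smallmatrix}0&c\\c&d\end{smallmatrix}\right]$.
The first row of $\hat K$ is fixed, so
$\hat K=\left[\begin{smallmatrix}h&v'\\v&N(g)\end{smallmatrix}\right]$
with a pencil $N$. We have $N(za)>0$, because eliminating
$\bigoplus N^{(k)}$ from it leaves $d$. Taking Schur complements in
two stages gives $h-v'N(za)^{-1}v=-c^2/d$. Hence $c^2/d$ is a signal.

The case $d=1$ gives squares, and therefore products. Bounded
quotients with real $c$ and positive $d$ are obtained from
\[
4c/d=(c+d)^2/d^2-(c-d)^2/d^2,
\]
and complex ones from $c/d=c\bar d/|d|^2$. This proves (a).

\paragraph{Step 4: proof of (b).}
Let $b$ be realizable, and choose a fixed $C\ge2\|b\|_\infty$. By
polarization, the entries of $N_C(zb)^{-1}$ belong to $\mathcal S$.
The ratio of its off-diagonal and diagonal entries gives
$zb\in\mathcal S$. With $b=1$ we get $z\in\mathcal S$, and then
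$b=\bar z\cdot zb\in\mathcal S$ in general.

For constants, it suffices to treat $t_1\in[1/4,1/2]$. Put
$\phi(g)=1/(1-|g|^2)$, and define $t_2\in(0,1)$ by
$\phi(t_1)+\phi(t_2)=4$. The pencil
\[
\begin{bmatrix}4&e_1'&e_1'\\e_1&N_1(g_1)&0\\e_1&0&N_1(g_2)\end{bmatrix}
\]
is positive semidefinite exactly when $|g_1|,|g_2|<1$ and
$\phi(g_1)+\phi(g_2)\le4$. The mean of $y_i$ on $\mathbb T$ is
$y_i(0)$, and $\phi$ is strictly convex. By Jensen's inequality, the
only solution of (\ref{rigid}) with $y(0)=(t_1,t_2)$ is constant. So
$(t_1,t_2)$ is rigid, and $t_1\in\mathcal S$.

\paragraph{Step 5: proof of (d).}
The first claim follows from (\ref{outer}), (c) and (b). For the
second, let $\sigma$ be $\re z-1/2$ or $\im z$. Then $|\sigma|$ is
even, and $b=O[2-|\sigma|]$ is the only solution of $y(0)=b(0)$,
$|y|^2\le2+\sigma$, $|y|^2\le2-\sigma$. Hence $b$,
$|\sigma|=2-|b|^2$ and $\sigma/|\sigma|$ belong to $\mathcal S$.

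\subsection{Boundary uniqueness}
\begin{lem}\label{lemB}
Let $a,y$ be analytic in the upper half plane, with $|a|,|y|\le1$.
Suppose that $a$ extends analytically to a neighborhood of $0$, and
that $|a|=1$ at the real points of this neighborhood. If
$s_k\to0$, $\im s_k>0$, and
\[
y(s_k)-a(s_k)=O\left(|s_k|^N\im s_k\right)\qquad\text{for every }N,
\]
then $y=a$.
\end{lem}

\paragraph{Step 1.}
We may assume that $a(0)=1$, so that $y(s_k)\to1$. The function
\[
F(\xi)=j\,\frac{1-y(-1/\xi)}{1+y(-1/\xi)}
\]
has $\im F\ge0$ in the upper half plane. Hence it has a Nevanlinna
representation \cite{Akhiezer}
\[
F(\xi)=p\xi+q+\int\left(\frac1{t-\xi}-\frac t{1+t^2}\right)d\mu(t),
\]
where $p\ge0$, $q\in\mathbb R$, and $\mu$ is a nonnegative measure on
$\mathbb R$ which integrates $(1+t^2)^{-1}$. The function $F_*$ defined
in the same way from $a$ is analytic and zero at infinity, and is real
for large real $\xi$. Therefore
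$F_*(\xi)=\int(t-\xi)^{-1}d\mu_*(t)$ for a finite, compactly supported
measure $\mu_*\ge0$. For $D=F-F_*$ and $\xi_k=-1/s_k$, the hypothesis
gives
\begin{equation}\label{flat}
\xi_k^iD(\xi_k)\to0,\qquad \frac{\xi_k^iD(\xi_k)}{\im\xi_k}\to0
\qquad(i=0,1,\dots).
\end{equation}

The functions $\psi_k(t)=\xi_k/(\xi_k-t)$ tend to $1$ uniformly on
bounded sets. We will use the following consequence of Fatou's lemma
and uniform integrability: if $\lambda\ge0$ is a measure and
$\sup_k\int|\psi_k|^2d\lambda<\infty$, then $\lambda$ is finite and
$\psi_k\to1$ in $L^1(\lambda)$.

\paragraph{Step 2.}
By (\ref{flat}), the sequence
\[
|\xi_k|^2\,\frac{\im F(\xi_k)}{\im\xi_k}=p|\xi_k|^2+\int|\psi_k|^2d\mu
\]
is bounded, since the same sequence for $F_*$ is. Thus $p=0$, $\mu$ is
finite, and $\psi_k\to1$ in $L^1(\mu)$. With $\nu=\mu-\mu_*$, we can
now write $D(\xi_k)=q_0-\xi_k^{-1}\int\psi_k\,d\nu$ for a constant
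$q_0$. From (\ref{flat}) we get first $q_0=0$, and then $\int d\nu=0$.
In particular, $D(\xi)=\int(t-\xi)^{-1}d\nu(t)$.

\paragraph{Step 3.}
If the moments of $\nu$ of all orders less than $i$ exist and vanish,
then
\begin{equation}\label{mom}
\xi^{i+1}D(\xi)=\int\frac{\xi\,t^i}{t-\xi}\,d\nu(t).
\end{equation}
Suppose that this is the case for $i=2n+1$. Since
$\im\{\xi/(t-\xi)\}=t\im\xi/|t-\xi|^2$, taking imaginary parts in
(\ref{mom}) and using (\ref{flat}) gives
$\int t^{2n+2}|\psi_k|^2d\nu\to0$. Hence
$\lambda=(1+t^{2n+2})\mu$ is finite, and $\psi_k\to1$ in
$L^1(\lambda)$. At $\xi=\xi_k$, the right side of (\ref{mom}) is
$-\int t^i\psi_k\,d\nu$. Passing to the limit for $i=2n+1$, and then
for $i=2n+2$, shows that these two moments of $\nu$ vanish as well.

By induction, $\mu$ and $\mu_*$ have the same moments. These grow at
most geometrically, so $\mu$ also has compact support, and
$\mu=\mu_*$ by the Weierstrass theorem. Thus $F=F_*$ and $y=a$.

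\subsection{Encoding an outer function}\label{enc}
\begin{lem}\label{lemC}
Let $\mu$ be an even measurable function, depending on $f$, such that
$1/9\le\mu\le1$ on $\mathbb T$ and $\mu(z)=1$ for $\re z>0$. Then
$a=O[\mu]$ is realizable.
\end{lem}

The point is that $\mu$ is not assumed to be a signal. In the proof,
$C$ denotes fixed positive constants which may change from line to
line.

\paragraph{Step 1: oscillating signals.}
For $\zeta=e^{j\pi/3}$, the map
\[
x(w)=\frac{w-\bar\zeta}{1-\bar\zeta w}
\]
takes $\mathbb D$ onto the upper half plane. It takes the arc
$\{\re z>1/2\}$ onto $(0,\infty)$, and the arc
$J=\{\re z>1/2,\ \im z<0\}$ onto $(0,1)$. On $J$ we use the coordinate
$\tau\in(0,\infty)$ defined by $x=2^{-\tau}$.

Let $\mathcal S_J$ consist of the restrictions to $J$ of the elements
of $\mathcal S$. By Lemma~\ref{lemA}, the indicator of $J$ belongs to
$\mathcal S$. Hence $\mathcal S_J$ is closed under the operations in
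Lemma~\ref{lemA}(a), and its elements, extended by zero, belong to
$\mathcal S$. In particular, $x\in\mathcal S_J$.

For a bounded real $\nu$, the function $\exp\{j\nu\log x(w)\}$, with
$0<\arg x<\pi$, is invertible in $\mathcal H^\infty$ and positive at
$w=0$. Its squared modulus is $1$ for $\re z>1/2$, and
$e^{-2\pi\nu}$ on the rest of $\mathbb T$. It is thus the outer
function of an even signal, and belongs to $\mathcal S$. Taking
$\nu=-2\pi\beta/\log2$, we obtain
\begin{equation}\label{osc}
e^{2\pi j\beta\tau}\in\mathcal S_J\qquad\text{for every }\beta\in[0,1],
\text{ fixed or not}.
\end{equation}

\paragraph{Step 2: storing a sequence in a number.}
Define
\[
n_1=4,\qquad \eta_k=2^{-n_k^2},\qquad n_{k+1}=\eta_k^{-3}.
\]
For every real sequence $t_k$ there is $\beta\in[0,1]$ with
\begin{equation}\label{store}
\langle n_k\beta-t_k\rangle\le\eta_k^2\qquad(k\ge1).
\end{equation}
Indeed, take $\beta=\sum_id_i/n_i$, where $d_k\in[0,1)$ are chosen
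successively so that $n_k\sum_{i\le k}d_i/n_i-t_k$ is an integer. The
remaining terms contribute at most $2n_k/n_{k+1}\le\eta_k^2$.

\paragraph{Step 3: selecting the integers $n_k$.}
Let $\beta_0$ satisfy (\ref{store}) for $t_k=\sqrt2+\eta_k$, and put
$\delta_n=\langle n\beta_0-\sqrt2\rangle$ for integers $n\ge0$. We
claim that
\begin{equation}\label{delta}
\eta_k/2\le\delta_{n_k}\le2\eta_k,\qquad
\delta_n\ge2^{-n}/C\quad\text{for }n\notin\{n_1,n_2,\dots\}.
\end{equation}
The first part is immediate. For the second, recall that
$\langle l\sqrt2\rangle\ge1/(4|l|)$ for integers $l\ne0$. The identity
\[
n_k(n\beta_0-\sqrt2)-n(n_k\beta_0-\sqrt2)=(n-n_k)\sqrt2
\]
therefore gives $n_k\delta_n+2n\eta_k\ge1/(4|n-n_k|)$. Put
$R_k=\eta_k^{-1/3}=n_{k+1}^{1/9}$, and take the least $k$ with
$n\le R_k$. Since $n_k\le R_k$ and $R_k\ge16$,
\[
2n\eta_k\le\frac2{R_k^2}\le\frac1{8|n-n_k|},\qquad\text{so}\qquad
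\delta_n\ge\frac1{8n_k|n-n_k|}.
\]
For $k=1$ this is bounded below by a fixed positive constant. For
$k>1$ we have $n_k<n^9$, and hence $\delta_n\ge1/(8n^{18})$. This
proves (\ref{delta}).

By (\ref{osc}), the function
$\epsilon=\sin^2(\pi\tau)+\sin^2(\pi(\beta_0\tau-\sqrt2))$ belongs to
$\mathcal S_J$. Since
$2\langle t\rangle\le|\sin\pi t|\le\pi\langle t\rangle$ and
$0\le\beta_0\le1$,
\begin{equation}\label{eps}
(h^2+\delta_n^2)/C\le\epsilon(n+h)\le C(h^2+\delta_n^2)
\qquad(|h|\le1/2).
\end{equation}

\paragraph{Step 4: a tube containing $a$.}
The integral defining $\log a$ extends only over the left half of
$\mathbb T$. Hence $a$ is analytic across the right half, and has
modulus one there. Moreover, $a=e^{2\pi j\varphi(\tau)}$ on $J$, where
$\varphi$ is real and $|\dot\varphi|+1\le K$, $|\ddot\varphi|\le K$
for a fixed $K$. (Dots denote derivatives in $\tau$; note that
$d/d\tau=-x\log2\cdot d/dx$.)

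Choose $\beta_1$ satisfying (\ref{store}) for $t_k=\varphi(n_k)$. Then
choose $\beta_2$ satisfying (\ref{store}) for numbers $t_k$ such that
$K\cos(2\pi t_k)=\dot\varphi(n_k)-\beta_1$. Define
\[
c(\tau)=e^{2\pi j\beta_1\tau}
\left(1+jK\cos(2\pi\beta_2\tau)\sin(2\pi\tau)\right)\in\mathcal S_J .
\]
At $\tau=n_k$ we have $c=e^{2\pi j\beta_1n_k}$ and
$\dot c=2\pi jc\,(\beta_1+K\cos(2\pi\beta_2n_k))$. Thus
$|c-a|+|\dot c-\dot a|\le C\eta_k^2$ at this point. The second
derivatives are bounded, so (\ref{delta}) and (\ref{eps}) give
\[
|c-a|\le C\left((\tau-n_k)^2+\eta_k^2\right)\le C\epsilon
\qquad(|\tau-n_k|\le1/2).
\]
For all other $\tau$, (\ref{delta}) and (\ref{eps}) give
$x^2\le C\epsilon$, while $|c-a|\le K+2$. Since
$\epsilon+x^2\le3$, there is a fixed $C_0$ such that
\[
|a-c|\le\rho:=\frac{C_0\,\epsilon}{\epsilon+x^2}\qquad\text{on }J.
\]
By Step 1, $\rho\in\mathcal S_J$. So $a$ satisfies the constraints
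\begin{equation}\label{tube}
|y|\le1\ \text{ on }\mathbb T,\qquad |y-c|\le\rho\ \text{ on }J.
\end{equation}
They have the form required in Lemma~\ref{lemA}(c), if $c$ is extended
by $0$ and $\rho$ by $1$ outside $J$.

\paragraph{Step 5: the tube contains nothing else.}
Let $y\in\mathcal H^\infty$ satisfy (\ref{tube}), and view $y$ and $a$
as functions of $x$ in the upper half plane. Put $x_k=2^{-n_k}$, so
that $\eta_k=x_k^{n_k}$. On the interval $|x-x_k|\le x_k\eta_k$ we
have $|\tau-n_k|\le2\eta_k$, and hence
\[
|y-a|\le2\rho\le C\eta_k^2/x_k^2 .
\]
Seen from $s_k=x_k+jx_k\eta_k/\sqrt3$, this interval subtends the
angle $2\pi/3$, so its harmonic measure is $2/3$. Elsewhere
$|y-a|\le2$. Bounding $\log|y-a|$ by its Poisson integral, we obtain
\[
\frac{|y(s_k)-a(s_k)|}{\im s_k}\le
\frac{C(\eta_k/x_k)^{4/3}}{x_k\eta_k}=Cx_k^{(n_k-7)/3}.
\]
This is $O(|s_k|^N)$ for every $N$. The point $x=0$ corresponds to
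$\bar\zeta$, which lies inside the right half of $\mathbb T$.
Lemma~\ref{lemB} therefore gives $y=a$, and $a$ is realizable by
Lemma~\ref{lemA}(c).

\subsection{From pencils to model matching}
\begin{lem}\label{lemD}
Let $a=(a_1,\dots,a_n)$ be rigid. There are a fixed real square matrix
$A$, a fixed $\gamma>0$, and a diagonal stable transfer matrix $G_*$,
such that $[G_*]_{1,1}=wa_1$, $G_*(0)=0$, $\dot G_*(0)$ is invertible,
and $\|A+G_*\|_\infty=\gamma$. Moreover, $G_*$ is the only diagonal
matrix $G$ over $\mathcal H^\infty$ satisfying
\begin{equation}\label{goal}
G(0)=0,\qquad \dot G(0)=\dot G_*(0),\qquad \|A+G\|_\infty\le\gamma .
\end{equation}
\end{lem}

\paragraph{Step 1: a norm constraint.}
Let $M$ be a pencil determining $a$. Introduce a new variable
$g_0=zy_0$, and put $a_0=1$. For each unpaired index $p$, increase
$[M]_{p,p}$ by $1$, and append a new index $q$ with diagonal entry $1$
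and with $g_0$ in position $(p,q)$. When $|g_0|=1$, Schur complements
show that this does not affect positive semidefiniteness. All indices
are now paired, and after reordering the pencil is
\begin{equation}\label{PR}
\begin{bmatrix}P&Z+\Gamma(g)\\(Z+\Gamma(g))'&R\end{bmatrix},
\end{equation}
where $P,R,Z$ are fixed and $\Gamma(g)$ is diagonal, each of its
diagonal entries being one of $g_0,\dots,g_n$.

Choose a fixed $\gamma$ such that $\gamma I\ge P$, $\gamma I\ge R$,
and $\|a_i\|_\infty\le\gamma/2$ for $0\le i\le n$. With
$\lambda=\gamma/(\gamma^2-1)$, choose square matrices $X,Y$ satisfying
$\lambda XX'=\gamma I-P$ and $\lambda Y'Y=\gamma I-R$. Put
\[
T_1=\begin{bmatrix}Z+\Gamma(g)&X&0\\0&g_0I&0\\Y&0&g_0I\end{bmatrix},\qquad
T_2=\begin{bmatrix}g_0&\gamma-1/\gamma\\0&g_0\end{bmatrix}.
\]
By (\ref{tri}), $\|T_2\|\le\gamma$ is equivalent to $|g_0|\le1$.
Together with $y_0(0)=1$, this forces $y_0=1$. When $|g_0|=1$,
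eliminating the two pairs of blocks joined by $g_0I$ from
$\left[\begin{smallmatrix}\gamma I&T_1\\T_1'&\gamma I\end{smallmatrix}\right]$
leaves exactly (\ref{PR}). Thus $(a_0,\dots,a_n)$ is the only tuple
$y$ with the given value at $0$ for which $\|T_1\oplus T_2\|\le\gamma$
at $g=zy(z)$.

Write $T_1\oplus T_2=A_1+\Gamma_1(g)$, with $A_1$ fixed and $\Gamma_1$
diagonal, and replace this matrix by
\begin{equation}\label{real}
\begin{bmatrix}\re A_1&-\im A_1\\ \im A_1&\re A_1\end{bmatrix}
+\Gamma_1(g)\oplus\Gamma_1(g),
\end{equation}
where real and imaginary parts are taken entrywise. The new matrix is
unitarily equivalent to
$(A_1+\Gamma_1(g))\oplus(\bar A_1+\Gamma_1(g))$. No new solutions
appear, and the old one remains, because it is real symmetric.

\paragraph{Step 2: making every variable active.}
For $0\le i\le n$, put
\[
b_i=O\left[\gamma^2-\frac{\gamma^4}{4(\gamma^2-|a_i|^2)}\right].
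\]
The argument of $O$ is even and lies between $2\gamma^2/3$ and
$3\gamma^2/4$. Let
\[
E_*=w\diag(a_1,\dots,a_n,a_0,b_1,\dots,b_n,b_0),\qquad
A_0=\begin{bmatrix}0&(\gamma/2)I_{n+1}\\0&0\end{bmatrix},
\]
and let $E$ be a diagonal unknown of the same size $d=2n+2$ as $E_*$.
The matrix $A_0+E_*(z)$ is a direct sum of triangular 2-by-2 blocks,
each giving equality in (\ref{tri}). By (\ref{outer}), once the $a_i$
are known, the constraint $\|A_0+E\|_\infty\le\gamma$ and the values
$b_i(0)$ determine the $b_i$.

Append to (\ref{real}) 1-by-1 blocks consisting of single variables,
until each of the $d$ variables occurs the same number $r\ge2$ of
times. The constraints so added follow from
$\|A_0+E\|_\infty\le\gamma$. After a permutation, the matrix becomes
$A_2+I_r\otimes E$, with $A_2$ fixed and real. We have shown that
$E_*$ is the only solution of
\begin{equation}\label{two}
\begin{gathered}
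E(0)=0,\qquad \dot E(0)=\dot E_*(0),\\
\|A_0+E\|_\infty\le\gamma,\qquad
\|A_2+I_r\otimes E\|_\infty\le\gamma .
\end{gathered}
\end{equation}

\paragraph{Step 3: removing repetitions.}
Let $\Sigma$ be the symmetric group on $r+1$ letters, acting on
$\mathbb R^\Sigma$ by the left translations $\Lambda_\sigma$. Its
standard $r$-dimensional representation $\pi$ is real and absolutely
irreducible, and so occurs $r$ times in $\Lambda$. Hence, in a
suitable real orthonormal basis,
\[
\Lambda_\sigma=1\oplus(\pi(\sigma)\otimes I_r)\oplus\pi_1(\sigma)
\]
for some representation $\pi_1$. The first basis vector is the
normalized constant vector $\mathbf e$. In the corresponding
decomposition of $\mathbb R^\Sigma\otimes\mathbb R^d$, define
\[
A=A_0\oplus(I_r\otimes A_2)\oplus0 .
\]
This matrix commutes with every $\Lambda_\sigma\otimes I_d$, and
\[
\|A+I\otimes E\|=\max\{\|A_0+E\|,\ \|A_2+I_r\otimes E\|,\ \|E\|\}.
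\]
From now on, $A$ is written in the standard basis of
$\mathbb R^\Sigma\otimes\mathbb R^d$. The matrix $G_*=I\otimes E_*$ is
diagonal in that basis, and has all the properties in the first
assertion of the lemma.

Let $G=\bigoplus_{\sigma\in\Sigma}E_\sigma$ be a diagonal solution of
(\ref{goal}), and let $E$ be the average of the $E_\sigma$. Averaging
the conjugates of $A+G$ by $\Lambda_\sigma\otimes I_d$ gives
$\|A+I\otimes E\|_\infty\le\gamma$. So $E$ satisfies (\ref{two}), and
$E=E_*$.

\paragraph{Step 4: uniqueness.}
For almost every $z$, take unit vectors $u,v$, supported on one of the
2-by-2 blocks, with $(A_0+E_*(z))v=\gamma u$. Then
\[
(\mathbf e\otimes u)'(A+G(z))(\mathbf e\otimes v)
=u'(A_0+E(z))v=\gamma .
\]
Since $\|A+G(z)\|\le\gamma$, the vectors $\mathbf e\otimes u$ and
$\mathbf e\otimes v$ form a pair of singular vectors of $A+G(z)$ with
singular number $\gamma$. The same holds for $A+G_*(z)$. Subtracting,
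we get
\[
(E_\sigma-E_*)v=0,\qquad u'(E_\sigma-E_*)=0\qquad(\sigma\in\Sigma).
\]
By Subsection~\ref{prelim}, the first coordinate of $u$ and the second
coordinate of $v$ in this block are nonzero. Hence both diagonal
entries of $E_\sigma-E_*$ in the block vanish. The block was
arbitrary, so $G=G_*$.

\subsection{Proof of Theorem~\ref{thm2}}\label{last}
\paragraph{Step 1.}
The function $b=(2+wf)/3$ satisfies $1/3\le|b|\le1$ in $\mathbb D$
and $b(0)>0$. Hence $b=O[|b|^2]=O[\mu_1]\,O[\mu_2]$, where
\[
(\mu_1,\mu_2)=\begin{cases}(1,\ |b|^2),&\re z>0,\\(|b|^2,\ 1),&\re z<0.\end{cases}
\]
Both $\mu_1$ and $\mu_2$ are even. By Lemma~\ref{lemC}, the functions
$O[\mu_1](w)$ and $O[\mu_2](-w)$ are realizable. If a tuple $a(w)$ is
rigid, then so is $-a(-w)$, with the same pencil. Therefore
$O[\mu_1]$ and $O[\mu_2]$ both belong to $\mathcal S$, and so does
$2+wf=3\,O[\mu_1]\,O[\mu_2]$. Lemma~\ref{lemA}(c), with the single
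constraint $|y-(2+zf)|^2\le0$, shows that $2+wf$ is realizable.

\paragraph{Step 2.}
Apply Lemma~\ref{lemD} to a rigid tuple with $a_1=2+wf$. It gives $A$
and $\gamma$, independent of $f$, and a matrix $G_*=wB+w^2Q_*$, where
$B$ is real, diagonal and invertible. Since $[G_*]_{1,1}=2w+w^2f$, we
have $[Q_*]_{1,1}=f$. The cost of $Q_*$ is $\gamma$, and by the
uniqueness in (\ref{goal}), every other diagonal $Q$ has a larger
cost. The infimum over rational $Q$ equals $\gamma$ by
Subsection~\ref{prelim}.

Finally, Parseval's identity for $(A+G_*)v$ gives
$|Av|^2+|Bv|^2\le\gamma^2|v|^2$ for every vector $v$. As $B$ is
invertible, $\|A\|<\gamma$.

\end{document}
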